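\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,url}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\par\textit{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\par}

\begin{document}
\title{Multi-Cluster Aggregative Games: An Accelerated Nash Equilibrium Seeking Algorithm with the Optimal Linear Rate on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-cluster aggregative game, agents cooperate inside clusters, and the clusters compete through their aggregate decisions. Chen and Yi proved that a hierarchical gradient algorithm converges linearly in such games under strong monotonicity. We determine the best possible exponent of linear convergence, up to an absolute constant factor. Let $\eta$ be the monotonicity modulus, let $\alpha$ bound the antisymmetric part of the Jacobian, and let $\ell_{jh}$ and $d_{jh}$ be the coupling strength and the delay between clusters $j$ and $h$. The exponent is the number $s^*$ at which the matrix with entries $\ell_{jh}(e^{sd_{jh}}-1)(1-e^{-(1+\alpha/\eta)sd_{jh}})$ has norm $\eta$. We give a single-loop algorithm with fixed step sizes whose error is $O(e^{-s^*k/80})$, for nonlinear costs and local constraints. Conversely, on every coordinator graph and for every coupling matrix with a normalized diagonal, no zero-respecting algorithm guarantees an exponent above $256s^*$. The time constant is bounded by the larger of the longest delay and a square-root term in which each coupling is weighted by its squared delay. The earlier guarantee is at least quadratic in the condition number. We evaluate the rate for Energy Internet models.
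\end{abstract}

\section{Introduction}
Many networked systems are cooperative at one scale and competitive at another. Energy hubs in one region may share an objective, while different regions compete through prices that depend on regional totals. The time needed to reach a Nash equilibrium in such a system depends on the conditioning of the costs, on how far the game is from a potential game, and on how long information travels between regions that affect each other. This paper finds how these three effects combine.

\subsection{Multi-cluster Games and Aggregative Games}
Linearly convergent distributed algorithms are known for multi-cluster games \cite{meng}, including constrained games on directed graphs \cite{nguyen}, and for aggregative games \cite{huang}. For general networked games, Tatarenko and Nedi\'c \cite{tatarenko} obtain a time constant that is quadratic in the condition number.

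Kebriaei et al.\ \cite{kebriaei} study several populations linked by coordinators. Chen and Yi \cite{chenyi} introduced the multi-cluster aggregative game considered here. Their main theorem \cite[Theorem 1]{chenyi} states that gradient play, combined with consensus among coordinators and gradient tracking inside clusters, converges linearly for a small enough step size. Later work, reviewed in \cite{zhu}, removes the coordinators and retains linear convergence on fixed graphs. Zhu et al.\ \cite{zhu} obtain an $O(1/k)$ rate on time-varying graphs in a non-Euclidean setting. We know of no matching upper and lower bounds for this model.

\subsection{Motivations}
Cooperation makes the diagonal blocks of the Jacobian symmetric, which suggests that momentum should help. Monotone problems can be accelerated when the operator is supplied as a gradient plus a monotone remainder \cite{clo,lee}. For linear or linearized games, acceleration is also possible when the spectrum is close to the real axis \cite{azizian}. In our setting no splitting is supplied, the game is nonlinear, and remote information is out of date.

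Moreover, a weak interaction with a remote cluster should not slow down every step. The decoupled method of Luo, Rodomanov and Stich \cite{luo} saves communication by solving local subproblems between exchanges. If each exchange must reach all clusters, however, it costs a number of hops equal to the diameter. We seek an accelerated method that never waits and that pays for each delay only according to the coupling it carries.

\subsection{Contributions}
\begin{enumerate}
\item We design a single-loop algorithm with fixed step sizes. As in \cite{chenyi}, coordinators exchange one vector of aggregates with their neighbors per iteration. Theorem~\ref{thm:up} gives it the explicit exponent $s^*/80$, with $s^*$ defined in \eqref{eq:sstar}. It requires no assumption on the costs beyond those of \cite{chenyi}, and it allows local constraints.
\item We deduce a second-moment law (Corollary~\ref{cor}). The time constant is at most of order
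\[
D+\frac{\sqrt{(\alpha+\eta)\,\|[\ell_{jh}d_{jh}^2]\|}}{\eta},
\]
where $D$ is the longest delay. Thus $D$ is added to the accelerated term instead of multiplying it. To our knowledge this is new even for potential games.
\item We prove that $s^*$ is optimal up to an absolute constant (Theorem~\ref{thm:low}). The lower bound holds separately for each graph, coupling pattern, asymmetry level and list of cluster sizes. It concerns zero-respecting algorithms in large dimension, under the normalization \eqref{eq:norm}.
\end{enumerate}

Several ingredients come from earlier work. Correcting a gradient forecast after the fact is the idea of optimistic methods \cite{malitsky}, which were adapted to delays in \cite{flaspohler,hsieh}. Optimism at averaged points yields acceleration in convex minimization \cite{cutkosky}. Proposition~\ref{prop:cyc} is a multiplier argument of Zames--Falb type \cite{zames,lessard}, adapted to a mapping that is not a gradient. The lower bound builds on Nesterov's chain \cite{nesterov}, its network version \cite{scaman}, and the zero-respecting model of \cite{carmon}.

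Section~\ref{sec:game} sets up the game and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:main} proves both bounds, Section~\ref{sec:app} treats the Energy Internet, and Section~\ref{sec:end} concludes.

\subsection{Notation and Preliminaries}
Vector norms are Euclidean and matrix norms are spectral. We write $\rho(\cdot)$ for the spectral radius, $\Pi_\Omega$ for the projection onto $\Omega$, and $\mathbb I\{\cdot\}$ for an indicator. Between vectors or matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order.

We use the following Perron--Frobenius facts about a symmetric matrix $A\ge0$. Its norm is an eigenvalue with a nonnegative eigenvector, and is nondecreasing in the entries. Also, $\|A\|\le\eta$ if and only if $A\pi\le\eta\pi$ for some vector $\pi$ with positive entries.

\section{Game Formulation}\label{sec:game}
\subsection{Multi-Cluster Aggregative Games}
The clusters are indexed by $j\in\mathcal V=\{1,\dots,m\}$. Cluster $j$ has $n_j$ agents, and $n=\sum_jn_j$. Agent $i$ of cluster $j$ chooses $x_i^j\in\Omega_i^j\subseteq\mathbb R^q$. We stack these decisions into $x^j\in\Omega^j=\prod_i\Omega^j_i$ and $x\in\Omega=\prod_j\Omega^j$. The aggregates are
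\[
v^j(x^j)=\frac1{n_j}\sum_{i=1}^{n_j}x_i^j,\qquad \bv(x)=(v^j(x^j))_{j\in\mathcal V}.
\]
The agent has a private cost $\theta_i^j(x_i^j,\bv)$, and cluster $j$ minimizes $\sum_i\theta_i^j(x_i^j,\bv(x))$ over $x^j\in\Omega^j$. The pseudo-gradient $\Theta=(\Theta^j)_{j\in\mathcal V}$ has components
\begin{equation}\label{eq:Theta}
\Theta_i^j(x)=\nabla_{x_i^j}\theta_i^j(x_i^j,\bv)+\frac1{n_j}\sum_{l=1}^{n_j}\nabla_{v^j}\theta_l^j(x_l^j,\bv),
\end{equation}
evaluated at $\bv=\bv(x)$.

\subsection{Basic Analysis}
\begin{assumption}\label{as:game}
Each $\Omega_i^j$ is nonempty, closed and convex, and each $\theta_i^j$ is continuously differentiable. On $\mathbb R^{nq}$, the mapping $\Theta$ is $L$-Lipschitz and strongly monotone with modulus $\eta>0$.
\end{assumption}

Monotonicity makes each cluster's cost convex in its own decision. Hence there is a unique Nash equilibrium $x^*$, characterized by $\ip{\Theta(x^*)}{x-x^*}\ge0$ for all $x\in\Omega$ \cite[Proposition 1.4.2, Theorem 2.3.3]{fp}. Consequently,
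\begin{equation}\label{eq:sm}
\ip{\Theta(x)}{x-x^*}\ge\eta\|x-x^*\|^2,\qquad x\in\Omega.
\end{equation}

A \emph{coupling matrix} is a symmetric matrix $\bl=[\ell_{jh}]\ge0$ with
\begin{equation}\label{eq:ell}
\|\Theta^j(x)-\Theta^j(y)\|\le\sum_{h\in\mathcal V}\ell_{jh}\|x^h-y^h\|
\end{equation}
for all $j,x,y$. Its off-diagonal part is denoted by $\bl^\circ$. An \emph{asymmetry bound} is a number $\alpha\ge0$ such that the Jacobian $J$ of $\Theta$ satisfies
\begin{equation}\label{eq:alpha}
\tfrac12\|J(x)-J(x)^T\|\le\alpha\quad\text{for almost every }x.
\end{equation}
These are not additional assumptions, since $\ell_{jh}=L$ and $\alpha=L$ always satisfy \eqref{eq:ell} and \eqref{eq:alpha}. Potential games have $\alpha=0$. The diagonal blocks of $J$ are Hessians, so we may and do take $\alpha\le\min\{L,\|\bl^\circ\|\}$. Since $\|\bl\|$ is a Lipschitz constant of $\Theta$, we have $\eta\le\|\bl\|$, and therefore
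\begin{equation}\label{eq:kappa}
\kappa\triangleq1+\alpha/\eta\le2\|\bl\|/\eta.
\end{equation}

\subsection{Communication Topology}
Each cluster has a coordinator, which averages vectors reported by its agents and broadcasts to them. Remark~\ref{rem:tree} covers the case in which gradients may not be reported to the coordinator.

\begin{assumption}\label{as:graph}
The graph $\mathcal G^0$ of the coordinators is undirected and connected.
\end{assumption}

Suppose that in each iteration every coordinator forwards to its neighbors the newest aggregate it holds for each cluster. In iteration $k$, coordinator $j$ then knows the aggregates of cluster $h$ up to index $k-d_{jh}$, where
\begin{equation}\label{eq:d}
d_{jh}=\max\{1,\dist(j,h)\}
\end{equation}
and $\dist$ is the distance in $\mathcal G^0$. The upper bounds below hold for any symmetric positive integer delays $d_{jh}$ with this availability property. We write $D=\max_{j,h}d_{jh}$.

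Define
\[
\varphi(u)=(e^u-1)(1-e^{-\kappa u}),\quad M(s)=[\ell_{jh}\,\varphi(sd_{jh})]_{j,h\in\mathcal V}.
\]
The function $\|M(s)\|$ increases continuously and strictly from $0$ to $\infty$. Thus there is a unique $s^*>0$ with
\begin{equation}\label{eq:sstar}
\|M(s^*)\|=\eta.
\end{equation}

\section{Algorithm Design}\label{sec:alg}
Choose $s>0$ and a positive vector $\pi\in\mathbb R^m$ such that
\begin{equation}\label{eq:cond}
M(s)\pi\le\eta\pi.
\end{equation}
This is possible exactly when $s\le s^*$. With the simple choice $\pi=\mathbf 1_m$, each coordinator only has to check its own row sum. Set
\[
\beta=e^{-\kappa s/2},\quad\tau=1-\beta,\quad w=e^{s/40},\quad\lambda=\frac{w-\beta}{1-\beta w}.
\]
Let $r_{jh}$ be the least power of two with $r_{jh}\ge d_{jh}$. Let $R=\max_{j,h}r_{jh}$ and $\mathcal R=\{1,2,4,\dots,R\}$. The weights of cluster $j$ are $c_0=6(\alpha+\eta)$ and, for $1\le t\le R$,
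\begin{multline}\label{eq:c}
c_t^j=4\sum_h\ell_{jh}\frac{\pi_h}{\pi_j}\Big(\tau\beta^{r_{jh}-t}\,\mathbb I\{t\le r_{jh}\}\\
+(1-\beta^{r_{jh}})\,\mathbb I\{t=r_{jh}\}\Big).
\end{multline}
Its step size is $\gamma_j=1/(c_0+\sum_{t=1}^Rc_t^j)$.

The decision $x_k$ is a moving average of an auxiliary sequence $z_k$. Cluster $j$ forecasts $x_k^h$ by supposing that $z^h$ has not moved during the last $r_{jh}$ iterations:
\begin{equation}\label{eq:forecast}
\hat x_k^{jh}=\beta^{r_{jh}}x^h_{k-r_{jh}}+(1-\beta^{r_{jh}})z^h_{k-r_{jh}}.
\end{equation}
For $r\in\mathcal R\cup\{\frac12\}$, let $g_k^j[r]$ be the value of $\Theta^j$ at the profile whose block $h$ is $x_k^h$ if $r_{jh}\le r$, and $\hat x_k^{jh}$ otherwise. Thus $g_k^j[\frac12]$ uses only forecasts, while $g_k^j[R]=\Theta^j(x_k)$.

\begin{algorithm}[H]
\caption{Accelerated Nash Equilibrium Seeking with Forecasts and Delayed Corrections}\label{alg}
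\textbf{Initialize}: Choose $x_0\in\Omega$ and distribute $\bv(x_0)$. For $k\le0$ put $x_k=z_k=x_0$, $u_k=\Theta(x_0)$ and $\bar u_k=\tau u_k/(1-\beta/w)$.\\
\textbf{Iteration} $k\ge1$: Coordinator $j$ gathers $v^j(z^j_{k-1})$ and exchanges the newest aggregates of $z$ with its neighbors. It broadcasts the aggregate vectors needed in \eqref{eq:u}. The agents of cluster $j$ compute their components of
\begin{align}
u_k^j&=g_k^j[\tfrac12]+\sum_{r\in\mathcal R}w^{-r}\big(g^j_{k-r}[r]-g^j_{k-r}[\tfrac r2]\big),\label{eq:u}\\
\bar u_k^j&=(\beta/w)\,\bar u_{k-1}^j+\tau u_k^j,\label{eq:ubar}\\
p_k^j&=(1+\lambda)u_k^j-\lambda\bar u_k^j,\label{eq:p}\\
z_k^j&=\Pi_{\Omega^j}\Big[\gamma_j\Big(c_0x^j_{k-1}+\sum_{t=1}^Rc_t^jz^j_{k-t}-p_k^j\Big)\Big],\label{eq:z}\\
x_k^j&=\beta x_{k-1}^j+\tau z_k^j.\label{eq:x}
\end{align}
\end{algorithm}

Every term of \eqref{eq:u} involves cluster $h$ only through indices at most $k-d_{jh}$, so it is available in iteration $k$. Coordinators recover the aggregates of $x$ from those of $z$ by \eqref{eq:x}. By \eqref{eq:Theta}, each agent can form the combination \eqref{eq:u} of its two partial gradients separately, and only the second combination has to be averaged over the cluster.

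An iteration therefore uses two cluster averages of vectors in $\mathbb R^q$, and one message in $\mathbb R^{mq}$ in each direction of each edge of $\mathcal G^0$. Each agent evaluates its gradients at $\lceil\log_2D\rceil+2$ points in parallel and stores $O(D)$ vectors. Distributing $\bv(x_0)$ takes at most $D$ initial rounds, and is unnecessary if $x_0=0$.

\begin{remark}\label{rem:tree}
Averaging gradients at the coordinator is the option discussed in \cite[Remark 1]{chenyi}. To keep gradients from the coordinators, take spanning trees of the agent graphs, of depth at most $\delta/2$, and increase every $d_{jh}$ by $\delta$. Each agent then knows its summand in \eqref{eq:u} $\delta$ iterations early. This leaves time to sum it up the tree and return the average, at one hop per iteration. Theorem~\ref{thm:up} applies with the increased delays.
\end{remark}

\section{Main Results}\label{sec:main}
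\subsection{Preliminary Results}
Gradients of convex functions are cyclically monotone. The first lemma shows that $\Theta$ has this property up to a term quadratic in the length of the path.

\begin{lemma}\label{lem:cycle}
Under Assumption~\ref{as:game}, any points $y_0,\dots,y_t$ satisfy
\begin{multline*}
\sum_{l=1}^t\ip{\Theta(y_l)}{y_l-y_{l-1}}+\ip{\Theta(y_0)}{y_0-y_t}\\
\ge-\frac{\alpha t}2\sum_{l=1}^t\|y_l-y_{l-1}\|^2.
\end{multline*}
\end{lemma}
\pf
By monotonicity, $\ip{\Theta(y')}{y'-y}$ is at least the line integral of $\Theta$ along the segment from $y$ to $y'$. The left side is therefore at least the circulation of $\Theta$ around the polygon $y_0,\dots,y_t,y_0$. This is the sum of the circulations around the triangles $(y_0,y_{l-1},y_l)$.

Put $e=y_{l-1}-y_0$ and $e'=y_l-y_{l-1}$. If $\Theta$ is smooth, Stokes' theorem writes the circulation around the triangle as the integral of $\ip{(J-J^T)e}{e'}$ over a parameter triangle of area $\frac12$. Its modulus is thus at most $\alpha\|e\|\|e'\|$. Mollification preserves \eqref{eq:alpha}, so the same bound holds for Lipschitz $\Theta$.

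Since $\|y_{l-1}-y_0\|\le\sum_{l'<l}\|y_{l'}-y_{l'-1}\|$, these bounds sum to at most $\frac\alpha2(\sum_l\|y_l-y_{l-1}\|)^2$. The Cauchy--Schwarz inequality finishes the proof.
\done

\begin{lemma}\label{lem:par}
Condition \eqref{eq:cond} implies $s\le\kappa s\le4$, $\beta w<1$, $0<\lambda\le\frac97$, and
\[
\frac{w-1}\tau\le\frac1{8\kappa},\qquad\sum_{t=1}^Rc_t^j(w^t-1)\le\frac25\eta\quad(j\in\mathcal V).
\]
\end{lemma}
\pf
Since $M(s)\ge\varphi(s)\bl$, we have $\varphi(s)\|\bl\|\le\eta$. By \eqref{eq:kappa}, $\kappa s(1-e^{-\kappa s})\le\kappa\varphi(s)\le2$, so $\kappa s\le4$. Concavity and convexity on $[0,4]$ now give
\[
\tau\ge\frac{1-e^{-2}}4\,\kappa s,\qquad w-1\le\frac{e^{0.1}-1}4\,s.
\]
As $(e^{0.1}-1)/(1-e^{-2})<\frac18$, the bound on $(w-1)/\tau$ follows. Hence $0<w-\beta\le\frac98\tau$ and $1-\beta w=\tau-\beta(w-1)\ge\frac78\tau$. This proves the claims on $\beta w$ and $\lambda$.

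Finally, $r_{jh}\le2d_{jh}$ gives $1-\beta^{r_{jh}}\le1-e^{-\kappa sd_{jh}}$ and $w^{r_{jh}}-1\le(e^{sd_{jh}}-1)/20$. Using $\sum_{t=1}^r\tau\beta^{r-t}=1-\beta^r$, we get
\begin{align*}
\sum_tc_t^j(w^t-1)&\le8\sum_h\ell_{jh}\frac{\pi_h}{\pi_j}(1-\beta^{r_{jh}})(w^{r_{jh}}-1)\\
&\le\frac25\,\frac{(M(s)\pi)_j}{\pi_j}\le\frac25\eta.
\end{align*}
\done

We analyze the algorithm through weighted sums. For sequences indexed by $\mathbb Z$, let
\[
\ip ab_w=\sum_{k\in\mathbb Z}w^k\ip{a_k}{b_k},\qquad(Sa)_k=a_{k-1},
\]
and $\|a\|_w^2=\ip aa_w$. For every integer $t$ we have $\|S^ta\|_w=w^{t/2}\|a\|_w$, and hence
\begin{equation}\label{eq:id}
\ip{(I-S^t)a}a_w=\tfrac12\|(I-S^t)a\|_w^2-\tfrac12(w^t-1)\|a\|_w^2.
\end{equation}

Fix a horizon $K\ge1$. \emph{For the analysis, redefine $z_k=x^*$ for $k>K$}, and continue the other sequences by \eqref{eq:forecast}--\eqref{eq:p} and \eqref{eq:x}. Nothing with index $k\le K$ changes. With $p_k$ defined by \eqref{eq:p} also for $k\le0$, the initialization makes \eqref{eq:u}--\eqref{eq:p} and \eqref{eq:x} valid for all $k\in\mathbb Z$. All $x_k$ and $z_k$ lie in $\Omega$. Put
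\begin{gather*}
\tilde x_k=x_k-x^*,\quad\tilde z_k=z_k-x^*,\quad y_k=z_k-x_{k-1},\\
X=\|\tilde x\|_w^2,\quad Y=\|y\|_w^2,\quad V_t^j=\|(I-S^t)\tilde z^j\|_w,
\end{gather*}
and $g_k=\Theta(x_k)$. By \eqref{eq:x},
\begin{equation}\label{eq:y}
\tau y=(I-S)\tilde x,\qquad\tilde z=\tilde x+\beta y.
\end{equation}

The sequences $g,u,p,\tilde x,\tilde z$ are bounded. For $k>K$ we have $\tilde z_k=0$ and $\tilde x_k=\beta^{k-K}\tilde x_K$. Since $w>1$ and $\beta w<1$, every sum below converges absolutely.

Equation \eqref{eq:ubar} gives $\bar u_k=\tau\sum_{t\ge0}(\beta/w)^tu_{k-t}$. Reindexing yields
\begin{equation}\label{eq:adj}
\ip p{\tilde z}_w=\ip u\psi_w,
\end{equation}
where
\[
\psi_k=(1+\lambda)\tilde z_k-\lambda\tau\sum_{t\ge0}\beta^t\tilde z_{k+t}.
\]

\subsection{Convergence Analysis}
We first bound \eqref{eq:adj} with the exact pseudo-gradients $g$ in place of $u$. The value of $\lambda$ is chosen so that the momentum terms form closed cycles.

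\begin{proposition}\label{prop:cyc}
Under Assumption~\ref{as:game} and \eqref{eq:cond},
\[
\ip g\psi_w\ge\eta X-3\alpha Y.
\]
\end{proposition}
\pf
From $\tau\tilde z_k=\tilde x_k-\beta\tilde x_{k-1}$ we obtain
\[
\tau\sum_{t\ge0}\beta^t\tilde z_{k+t}=-\beta\tilde x_{k-1}+(1-\beta^2)\sum_{t\ge0}\beta^t\tilde x_{k+t}.
\]
Therefore
\[
\psi_k=\tilde x_k+\omega_0(x_k-x_{k-1})+\sum_{t\ge1}\omega_t(x_k-x_{k+t}),
\]
with $\omega_0=\beta(1+\lambda\beta)/\tau$ and $\omega_t=\lambda(1-\beta^2)\beta^t$ for $t\ge1$. By the definition of $\lambda$,
\begin{equation}\label{eq:balance}
\sum_{t\ge1}\omega_t\sum_{l=1}^tw^{-l}=\frac{\lambda\beta(1+\beta)}{w-\beta}=\frac{\beta(1+\beta)}{1-\beta w}=\omega_0.
\end{equation}
Define
\[
\mathcal C_{k,t}=\sum_{l=1}^t\ip{g_{k+l}}{x_{k+l}-x_{k+l-1}}+\ip{g_k}{x_k-x_{k+t}}.
\]
By \eqref{eq:balance}, the term $\ip{g_k}{x_k-x_{k-1}}$ has total weight $\omega_0w^k$ in $\sum_kw^k\sum_{t\ge1}\omega_t\mathcal C_{k,t}$. Hence
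\[
\ip g\psi_w=\ip g{\tilde x}_w+\sum_{k\in\mathbb Z}w^k\sum_{t\ge1}\omega_t\,\mathcal C_{k,t}.
\]
The first term is at least $\eta X$ by \eqref{eq:sm}. Lemma~\ref{lem:cycle} and \eqref{eq:y} give $\mathcal C_{k,t}\ge-\frac12\alpha t\tau^2\sum_{l=1}^t\|y_{k+l}\|^2$. Since $w>1$, the second term is at least
\[
-\frac{\alpha\tau^2}2\,Y\sum_{t\ge1}t^2\omega_t=-\frac\alpha2\lambda\beta(1+\beta)^2\,Y\ge-3\alpha Y.
\]
Here we used $\sum_{t\ge1}t^2\beta^t=\beta(1+\beta)/\tau^3$ and $\lambda\le\frac97$.
\done

Next we bound the effect of the delays. Because every forecast is eventually corrected, the error involves only increments of $z$.

\begin{proposition}\label{prop:delay}
Under Assumption~\ref{as:game} and \eqref{eq:cond},
\[
|\ip{u-g}\psi_w|\le\frac12\sum_{j\in\mathcal V}\sum_{t=1}^Rc_t^j\,(V_t^j)^2.
\]
\end{proposition}
\pf
Let $e_k^j[r]=g_k^j[r]-g_k^j[\frac r2]$, so that $g_k^j=g_k^j[\frac12]+\sum_{r\in\mathcal R}e_k^j[r]$. Subtracting this from \eqref{eq:u} and reindexing gives
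\begin{equation}\label{eq:err}
\ip{u-g}\psi_w=\sum_j\sum_{r\in\mathcal R}\ip{e^j[r]}{(S^{-r}-I)\psi^j}_w.
\end{equation}
If $r_{jh}=r$, then \eqref{eq:forecast} and \eqref{eq:x} give
\[
x^h-\hat x^{jh}=\sum_{t=1}^r\tau\beta^{r-t}S^{r-t}(I-S^t)\tilde z^h.
\]
The two profiles that define $e_k^j[r]$ differ only in such blocks $h$. By \eqref{eq:ell},
\[
\|e^j[r]\|_w\le w^{r/2}\sum_{h:\,r_{jh}=r}\ell_{jh}\sum_{t=1}^r\tau\beta^{r-t}V_t^h.
\]
The map $\tilde z^j\mapsto\psi^j$ commutes with $S$ and has norm at most $1+2\lambda\le4$. Since $S^{-r}-I=S^{-r}(I-S^r)$,
\[
\|(S^{-r}-I)\psi^j\|_w\le4w^{-r/2}V_r^j.
\]
The modulus of \eqref{eq:err} is therefore at most
\[
4\sum_{j,h}\ell_{jh}\sum_{t=1}^{r_{jh}}\tau\beta^{r_{jh}-t}\,V_t^hV^j_{r_{jh}}.
\]
Apply $2V_t^hV_r^j\le\frac{\pi_j}{\pi_h}(V_t^h)^2+\frac{\pi_h}{\pi_j}(V_r^j)^2$. In the first resulting sum exchange $j$ and $h$, using the symmetry of $\ell_{jh}$ and $r_{jh}$. The bound becomes
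\[
2\sum_{j,h}\ell_{jh}\frac{\pi_h}{\pi_j}\sum_{t=1}^{r_{jh}}\tau\beta^{r_{jh}-t}\big((V_t^j)^2+(V^j_{r_{jh}})^2\big),
\]
which is the claim by \eqref{eq:c}.
\done

\begin{theorem}\label{thm:up}
Let Assumptions~\ref{as:game} and~\ref{as:graph} hold. Take any $s\in(0,s^*]$ and any positive $\pi$ satisfying \eqref{eq:cond}. Then Algorithm~\ref{alg} generates feasible decisions with
\begin{equation}\label{eq:rate}
\|x_k-x^*\|^2\le\frac{450\,\Gamma_0}{\eta s}\,e^{-sk/40},\qquad k\ge1,
\end{equation}
where $\Gamma_0=\ip{\Theta(x_0)}{x_0-x^*}$. If $\Omega=\mathbb R^{nq}$, then $\Gamma_0\le L\|x_0-x^*\|^2$. The values $v^h(x^h_{k-d_{jh}})$ held by each coordinator $j$ converge to $v^h(x^{h*})$ at the same rate.
\end{theorem}
\pf
Consider
\[
\mathcal E_k=\sum_j\Big\langle p_k^j+c_0y_k^j+\sum_{t=1}^Rc_t^j(z_k^j-z_{k-t}^j),\ \tilde z_k^j\Big\rangle.
\]
For $1\le k\le K$, the projection \eqref{eq:z} gives $\mathcal E_k\le0$. For $k>K$, we have $\mathcal E_k=0$ because $\tilde z_k=0$. For $k\le0$, the initialization and $\Gamma_0\ge0$ give $\mathcal E_k\le(1+\lambda)\Gamma_0$. Also $w/(w-1)\le1+40/s\le44/s$. Thus
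\begin{equation}\label{eq:top}
\sum_{k\in\mathbb Z}w^k\mathcal E_k\le\frac{16}7\cdot\frac{44}s\,\Gamma_0.
\end{equation}

We now bound the three parts of this sum from below. By \eqref{eq:adj} and Propositions~\ref{prop:cyc} and~\ref{prop:delay},
\[
\ip p{\tilde z}_w\ge\eta X-3\alpha Y-\frac12\sum_{j,t}c_t^j(V_t^j)^2.
\]
By \eqref{eq:id}, \eqref{eq:y} and Lemma~\ref{lem:par},
\begin{align*}
c_0\ip y{\tilde z}_w&=c_0\Big(\big(\beta+\tfrac\tau2\big)Y-\frac{w-1}{2\tau}X\Big)\\
&\ge3(\alpha+\eta)Y-\tfrac38\eta X.
\end{align*}
By \eqref{eq:id}, Lemma~\ref{lem:par} and $\|\tilde z\|_w^2\le2X+2Y$,
\begin{multline*}
\sum_{j,t}c_t^j\ip{(I-S^t)\tilde z^j}{\tilde z^j}_w\\
\ge\frac12\sum_{j,t}c_t^j(V_t^j)^2-\frac25\eta(X+Y).
\end{multline*}
In the sum of these three bounds, the terms in $V_t^j$ cancel and the coefficient of $Y$ is positive. Hence $\sum_kw^k\mathcal E_k\ge\frac9{40}\eta X$. With \eqref{eq:top},
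\[
w^K\|x_K-x^*\|^2\le X\le\frac{450\,\Gamma_0}{\eta s}.
\]
Since $K$ was arbitrary, \eqref{eq:rate} holds. The last two statements follow from $\Theta(x^*)=0$ in the unconstrained case and from the linearity of $v^h$.
\done

\begin{corollary}\label{cor}
Let $\mathcal M_1=\|[\ell_{jh}d_{jh}]\|$, $\mathcal M_2=\|[\ell_{jh}d_{jh}^2]\|$ and $\bar d=\max\{d_{jh}:\ell_{jh}>0\}$. Then
\[
\frac1{s^*}\le\max\Big\{\bar d,\ \frac1\eta\min\big\{2\mathcal M_1,\sqrt{2(\alpha+\eta)\mathcal M_2}\big\}\Big\}.
\]
\end{corollary}
\pf
Let $s$ be the reciprocal of the right side. For $u\le1$ we have $\varphi(u)\le\min\{2u,2\kappa u^2\}$. Since $s\bar d\le1$, it follows that $\|M(s)\|\le\min\{2s\mathcal M_1,2\kappa s^2\mathcal M_2\}\le\eta$. Thus $s\le s^*$.
\done

\begin{remark}\label{rem:one}
The proofs use the partition into clusters only through \eqref{eq:ell} and the product form of $\Omega$. We may therefore treat the whole profile as one block, with coupling $L$ and delay $D$. Theorem~\ref{thm:up} then holds with
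\[
1/s=D\sqrt{2L(\alpha+\eta)}/\eta\le2DL/\eta.
\]
This version needs no coupling matrix, and $m$ and $n$ do not appear in its rate.
\end{remark}

\begin{remark}\label{rem:compare}
The contraction factor certified in \cite{chenyi} is $\rho(G(\gamma))$, where $G(\gamma)$ is the nonnegative matrix of \cite[Proposition 1]{chenyi}. It involves a further Lipschitz constant $L_\Theta$ and the mixing factor $\sigma_w$ of the coordinators. Its entries satisfy
\[
G_{11}\ge\max\{1-\eta\gamma,\ 1-\eta^2/L^2\},
\]
as well as $G_{22}\ge\sigma_w$ and $G_{12}G_{21}\ge mL_\Theta^2\gamma^2$. If $\rho(G)<1$, the leading $2\times2$ minor of $I-G$ is positive, which forces $\gamma<\eta(1-\sigma_w)/(mL_\Theta^2)$. Hence
\[
\frac1{1-\rho(G(\gamma))}\ge\max\Big\{\frac{L^2}{\eta^2},\ \frac{mL_\Theta^2}{\eta^2(1-\sigma_w)}\Big\}.
\]
Our time constant is at most linear in $1/\eta$, and it grows as $1/\sqrt\eta$ when $\alpha\le\eta$.
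\end{remark}

\begin{remark}
Suppose that coordinators communicate only in every $T$th iteration and then send all accumulated aggregates. We may take $d_{jj}=1$ and $d_{jh}=T\dist(j,h)$ for $j\ne h$. Let $\mathcal M^\circ=\|[\ell_{jh}\dist(j,h)^2]\|$, and choose $T$ with $T^2\mathcal M^\circ\ge\max_j\ell_{jj}$. Corollary~\ref{cor} gives
\[
\frac1{Ts^*}\le\max\Big\{\operatorname{diam}\mathcal G^0,\ \frac{2\sqrt{(\alpha+\eta)\mathcal M^\circ}}\eta\Big\}.
\]
Counted in exchanges, this time constant is independent of the curvature inside the clusters. For fixed $\alpha$ it grows only as the square root of the coupling between them.
\end{remark}

\subsection{Optimality of the Rate}
In this subsection $\Omega=\mathbb R^{nq}$ and the delays are \eqref{eq:d}. Fix the graph, the cluster sizes, a number $\eta>0$, a symmetric matrix $\bl\ge0$ and a number $\alpha\in[0,\|\bl^\circ\|]$. We normalize the diagonal by
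\begin{equation}\label{eq:norm}
\ell_{jj}=\ell_0\ge\max\{2\eta,\|\bl^\circ\|\},\qquad j\in\mathcal V.
\end{equation}
Any coupling matrix takes this form after its diagonal is enlarged. The off-diagonal entries are arbitrary.

An algorithm is \emph{zero-respecting} if it starts from $x_0=0$ and obeys the following rules. Each cluster has a set $\mathcal K^j\subseteq\{1,\dots,q\}$ of active coordinates, initially empty. In each iteration:
\begin{enumerate}
\item $\mathcal K^j$ is merged with the sets of the neighboring clusters.
\item The agents evaluate $\nabla_{x_i^j}\theta_i^j$ and $\nabla_{v^j}\theta_i^j$ in parallel at any number of points whose $m+1$ blocks are supported in $\mathcal K^j$. The supports of the answers are added to $\mathcal K^j$.
\item The agents choose decisions supported in $\mathcal K^j$.
\end{enumerate}
Memory, message size and communication inside clusters are unrestricted. When initialized at zero, Algorithm~\ref{alg} and the algorithm of \cite{chenyi} are zero-respecting.

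The hard games are built from scalar Laurent polynomials. For an integer $d\ge1$, let
\[
\epsilon_d=\min\{1,(\kappa-1)\varphi(s^*d)\},\qquad\mu_d=\lfloor\epsilon_d^{-1/2}\rfloor,
\]
with $\mu_d=1$ if $\epsilon_d=0$. Define
\[
f_d(\zeta)=\tfrac12(\zeta^d+\zeta^{-d})+\epsilon_d(1-\zeta^{\mu_dd}).
\]
The first part will be a symmetric link of length $d$. The second will be a weak one-sided link of greater length, which slows the decay of the equilibrium and reveals no coordinate early.

\begin{lemma}\label{lem:f}
For $|\zeta|=1$,
\begin{equation}\label{eq:fejer}
0\le\epsilon_d\re(1-\zeta^{\mu_dd})\le1-\re\zeta^d.
\end{equation}
Moreover $|\re f_d(\zeta)|\le1$ and $|\im f_d(\zeta)|\le\epsilon_d$. At $\zeta_0=e^{-256s^*}$,
\[
f_d(\zeta_0)-1\ge32\,\varphi(s^*d).
\]
\end{lemma}
\pf
We drop the subscript $d$. Inequality \eqref{eq:fejer} follows from $1-\cos\mu\phi\le\mu^2(1-\cos\phi)$ and $\epsilon\mu^2\le1$. It implies the bound on $\re f$, and the bound on $\im f$ is immediate.

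Put $C=256$, $u=s^*d$ and $\varphi=\varphi(u)$. Then
\[
f(\zeta_0)-1=(\cosh Cu-1)+\epsilon(1-e^{-C\mu u}),
\]
and both terms are nonnegative. The first is at least
\begin{align*}
C^2(\cosh u-1)&=\tfrac12C^2(e^u-1)(1-e^{-u})\\
&\ge\tfrac12C(e^u-1)(1-e^{-Cu}).
\end{align*}
This is at least $C\varphi/4$ if $\kappa\le C$ or $Cu\ge1$.

Now let $\kappa>C$ and $Cu<1$, so that $\varphi\le\min\{2u,2\kappa u^2\}$. The second term is at least $\frac12\min\{\epsilon,C\epsilon\mu u\}$. If $\epsilon=1$, this equals $Cu/2\ge C\varphi/4$. If $\epsilon<1$, then $\epsilon\ge\kappa\varphi/2\ge C\varphi/2$ and
\[
\epsilon\mu u\ge\tfrac12u\sqrt\epsilon\ge\tfrac12\sqrt{\kappa u^2\varphi/2}\ge\varphi/4.
\]
In every case $f(\zeta_0)-1\ge C\varphi/8$.
\done

\begin{proposition}\label{prop:H}
Under \eqref{eq:norm} there is a Laurent polynomial $H(\zeta)=\sum_lH^{(l)}\zeta^l$, with real symmetric $m\times m$ coefficients, that has the following properties.
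\begin{enumerate}
\item[(a)] For $|\zeta|=1$, we have $\re H\succeq\eta I$, $\|\im H\|\le\alpha$ and $|H_{jh}|\le\ell_{jh}$. Real and imaginary parts are entrywise.
\item[(b)] $H_{jj}(\zeta)=H_{jj}(1/\zeta)$, and $H_{jh}^{(l)}=0$ for $l<-d_{jh}$.
\item[(c)] $H(e^{-\sigma})$ is singular for some $\sigma\in(0,256s^*]$.
\end{enumerate}
\end{proposition}
\pf
Property (a) gives $H(1)\succeq\eta I$. By continuity of the least eigenvalue, (c) follows once we find a real $\xi\ne0$ with $\xi^TH(\zeta_0)\xi\le0$.

Let $M^\circ$ be the off-diagonal part of $M(s^*)$. By \eqref{eq:sstar} and \eqref{eq:norm}, $\ell_0\varphi(s^*)+\|M^\circ\|=\eta$. One of the two summands is at least $\eta/2$.

\emph{Case 1: $\ell_0\varphi(s^*)\ge\eta/2$.} Let $B=\bl^\circ/\|\bl^\circ\|$. If $\bl^\circ=0$, then $\alpha=\epsilon_1=0$ and we take $B=0$. Set
\[
H=\eta I+\frac{\ell_0}4\Big[\Big(1-\frac{\zeta+\zeta^{-1}}2\Big)I-\epsilon_1(1-\zeta^{\mu_1})B\Big].
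\]
Property (b) holds because $B$ has zero diagonal. On the unit circle, \eqref{eq:fejer} and $B\preceq I$ give $\re H\succeq\eta I$, and $|H_{jj}|\le\eta+\ell_0/2\le\ell_0$. The other bounds in (a) follow from
\[
\ell_0\epsilon_1\le(\kappa-1)\eta=\alpha\le\|\bl^\circ\|.
\]
Let $\xi$ be a unit eigenvector for the largest eigenvalue of $B$. By Lemma~\ref{lem:f},
\[
\xi^TH(\zeta_0)\xi=\eta-\frac{\ell_0}4(f_1(\zeta_0)-1)\le\eta-8\ell_0\varphi(s^*)<0.
\]

\emph{Case 2: $\|M^\circ\|\ge\eta/2$.} Let $\xi^0\ge0$ be a unit eigenvector of $M^\circ$ for the eigenvalue $\|M^\circ\|$, and set
\[
\xi=\sum_{l\ge0}\big(\bl^\circ/(2\ell_0)\big)^l\xi^0.
\]
Then $\xi\ge\xi^0$, $\|\xi\|\le2$ and $\bl^\circ\xi\le2\ell_0\xi$. Start from $\eta I$. For each pair $j<h$ with $\xi_j\xi_h>0$, add the matrix
\[
\frac{\ell_{jh}}4\begin{pmatrix}\xi_h/\xi_j&-f_{d_{jh}}(\zeta)\\-f_{d_{jh}}(\zeta)&\xi_j/\xi_h\end{pmatrix}
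\]
in rows and columns $j,h$. Call the result $H$. It satisfies (b).

On the unit circle, each added matrix has a positive semidefinite real part by Lemma~\ref{lem:f}. Also $|H_{jj}|\le\eta+\ell_0/2\le\ell_0$, and $|H_{jh}|\le\ell_{jh}/2$ for $j\ne h$. Since $|\im H_{jh}|\le(\kappa-1)M^\circ_{jh}$, we get $\|\im H\|\le(\kappa-1)\eta=\alpha$. This proves (a). Finally,
\begin{align*}
\xi^TH(\zeta_0)\xi&=\eta\|\xi\|^2-\frac14\sum_{j\ne h}\ell_{jh}\xi_j\xi_h\big(f_{d_{jh}}(\zeta_0)-1\big)\\
&\le4\eta-8\,\xi^TM^\circ\xi\le4\eta-8\|M^\circ\|\le0.
\end{align*}
\done

\begin{theorem}\label{thm:low}
Let Assumption~\ref{as:graph} and \eqref{eq:norm} hold. For every $K\ge1$ there are a dimension $q$ and an unconstrained quadratic game, with the given cluster sizes, satisfying Assumption~\ref{as:game} with $L=\|\bl\|$, \eqref{eq:ell} and \eqref{eq:alpha}, on which $x^*\ne x_0$ and every zero-respecting algorithm has
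\[
\|x_K-x^*\|\ge\tfrac12e^{-256s^*(K+D)}\|x_0-x^*\|.
\]
\end{theorem}
\pf
\emph{The game.} Take $H$ and $\sigma$ from Proposition~\ref{prop:H}, and a large integer $N$. For $a=(a_h[t])_{h\in\mathcal V,\,1\le t\le N}$, define
\[
(\mathbf Ha)_j[t]=\sum_{h,l}H_{jh}^{(l)}\,a_h[t+l],\qquad1\le t\le N,
\]
where $a_h[t]=0$ outside this range. This is a compression of the convolution operator with symbol $H$. By Parseval's identity and (a), the symmetric part of $\mathbf H$ is at least $\eta I$, its antisymmetric part has norm at most $\alpha$, and $\|\mathbf H_{jh}\|\le\ell_{jh}$. By (b), each block $\mathbf H_{jj}$ is symmetric.

Let $\nu\ne0$ be a real null vector of $H(e^{-\sigma})$, and put
\[
b_j[t]=-\sum_h\sum_{l\le-t}H_{jh}^{(l)}\,\nu_he^{-\sigma(t+l)}.
\]
By (b), $b_j[t]=0$ for $t>D$.

Let $q=mN$ and label the coordinates of $\mathbb R^q$ by pairs $(h,t)$. Given $\bv$, let $a_h[t]$ be $\sqrt{n_h}$ times coordinate $(h,t)$ of $v^h$. Define
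\begin{multline*}
\theta_i^j(x_i^j,\bv)=\frac\eta2\|x_i^j\|^2+\frac1{2n_j}a_j^T(\mathbf H_{jj}-\eta I)a_j\\
+\frac1{n_j}a_j^T\Big(\sum_{h\ne j}\mathbf H_{jh}a_h-b_j\Big).
\end{multline*}
At $\bv=\bv(x)$ we have $a=Ex$, where $E$ is block diagonal and $EE^T=I$. Hence
\[
\Theta(x)=\eta(I-E^TE)x+E^T(\mathbf HEx-b).
\]
This mapping has all the required constants. The equilibrium is $x^*=E^Ta^*$ with $a^*=\mathbf H^{-1}b$.

\emph{The equilibrium decays slowly.} Let $\hat a_h[t]=\nu_he^{-\sigma t}$ for $1\le t\le N$. Since $H(e^{-\sigma})\nu=0$, the residual $\mathbf H\hat a-b$ consists only of the omitted terms with $t+l>N$. Their number is bounded independently of $N$, and each is $O(e^{-\sigma N})$. Thus
\[
\|a^*-\hat a\|\le\|\mathbf H\hat a-b\|/\eta\to0\qquad(N\to\infty).
\]
The norm of the part of $a^*$ with $t>K+D$, divided by $\|a^*\|$, therefore tends to $e^{-\sigma(K+D)}$. Fix $N$ so that this ratio is at least half of its limit.

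\emph{Information advances at unit speed.} We claim that after iteration $k$,
\[
\mathcal K^j\subseteq\{(h,t):t\le D+k-\dist(j,h)\}.
\]
This holds for $k=0$. If it holds for $k-1$, then after the merge in iteration $k$ every $(h,t)\in\mathcal K^j$ satisfies $t\le D+k-d_{jh}$. The gradient $\nabla_{x_i^j}\theta_i^j=\eta x_i^j$ activates nothing new. By (b) and the support of $b$, the gradient $\nabla_{v^j}\theta_i^j$ is supported on pairs $(j,t)$ with $t\le D+k$. This proves the claim.

Consequently $x_K$ vanishes on all coordinates with $t>K+D$. The map $E^T$ is an isometry that preserves the label $t$. Hence $\|x_K-x^*\|\ge\frac12e^{-\sigma(K+D)}\|x^*\|$, and $\sigma\le256s^*$.
\done

\begin{remark}
On the class of games in Theorem~\ref{thm:low}, the best exponent for $\|x_k-x^*\|$ that a zero-respecting algorithm can guarantee uniformly in $q$ lies in $[s^*/80,\,256s^*]$. We have not optimized these constants. The theorem does not exclude faster methods in a fixed small dimension, or methods that also differentiate $\theta_i^j$ with respect to other clusters' aggregates.
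\end{remark}

\section{Application to the Energy Internet}\label{sec:app}
We evaluate the rate analytically for a version of the energy model of \cite{chenyi}. Each cluster is a subnet of energy hubs, and for simplicity all subnets have the same size. A hub has cost
\[
\theta_i^j=\tfrac12(x_i^j)^TQ_i^jx_i^j+(b_i^j)^Tx_i^j-P^j(\bv)^Tx_i^j,
\]
where the regional price is $P^j(\bv)=\bar P^j-\sum_hC^{jh}v^h$. The matrices $Q_i^j$ and $C^{jj}$ are symmetric, and the sets $\Omega_i^j$ describe capacity limits. The prices in \cite{chenyi} correspond to $C^{jh}=a^jC^{jj}$ for $h\ne j$, with scalar impact factors $a^j$.

Suppose that Assumption~\ref{as:game} holds, and write $\mathbf C=[C^{jh}]$. By \eqref{eq:Theta} we may take $\ell_{jj}=L$ and, for $h\ne j$,
\[
\ell_{jh}=\max\{\|C^{jh}\|,\|C^{hj}\|\},\qquad\alpha=\tfrac12\|\mathbf C-\mathbf C^T\|.
\]
Thus $\alpha$ measures only the lack of reciprocity in price impacts. The private costs of the hubs do not affect it.

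\subsection{Case 1: Prices Depend on Adjacent Subnets}
If $C^{jh}=0$ whenever $\dist(j,h)>1$, Corollary~\ref{cor} gives
\[
1/s^*\le\sqrt{2(\alpha+\eta)\|\bl\|}/\eta.
\]
Neither the diameter nor the spectral gap of $\mathcal G^0$ appears.

\subsection{Case 2: Price Impacts Decay with Distance}
Let $\mathcal G^0$ be a ring, and suppose that $\|C^{jh}\|\le L\dist(j,h)^{-4}$ for $h\ne j$. Every subnet may now affect every other. Row sums give $\mathcal M_2\le L(1+2\sum_{d\ge1}d^{-2})\le5L$, so
\[
1/s^*\le\max\big\{m/2,\ \sqrt{10L(\alpha+\eta)}/\eta\big\}.
\]
For example, let $\alpha\le\eta$ and let $m$ be of order $\sqrt{L/\eta}$. The time constant is then $O(\sqrt{L/\eta})$, as for centralized accelerated minimization. Charging every interaction the full diameter, as in Remark~\ref{rem:one}, gives order $L/\eta$. The guarantee of \cite{chenyi} is at least $L^2/\eta^2$ by Remark~\ref{rem:compare}.

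\section{Conclusion}\label{sec:end}
We identified the optimal exponent of linear convergence for strongly monotone multi-cluster aggregative games, up to an absolute constant. It is the root of one equation that combines the coupling strengths, the delays and the asymmetry of the game. A fixed-step algorithm with forecasts and delayed corrections attains it. Under the normalization \eqref{eq:norm}, quadratic games show on every coordinator graph that zero-respecting algorithms cannot improve its order. Extending the lower bound to arbitrary algorithms, and attaining the rate without knowing the constants, are left open.

\end{document}
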